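\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wf}{\widehat{f}}

\title{On the dimension limits of cross-validated large bandwidth matrices in kernel conditional density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A suitable large bandwidth matrix frees the kernel conditional density estimator from any number of irrelevant variables. We ask how many variables can be handled when the matrix is chosen by unweighted leave-one-out least-squares cross-validation over a polynomial range. The kernel is Gaussian, and the scalar response has a bounded conditional density and a bounded second moment. For $p=n^{o(1)}$ standard normal explanatory variables the threshold is $p\asymp(\log n)^{2/3}$. Below this order cross-validation is asymptotically optimal, and in smooth multi-index models it attains the rate of the effective dimension up to a logarithm. Above it the integrated squared error diverges for every such conditional density, provided that the range contains a response bandwidth $n^{-a}$ with $a>1$. For block diagonal matrices the threshold is $\log n$. For full matrices, a single Student variable with any number of degrees of freedom causes the same divergence.
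\end{abstract}

\section{Introduction}

Given a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\R^p\times\R$, the kernel estimator of the conditional density $f(y|x)$ divides a kernel density estimator for $(Y,X)$ by one for $X$. It is governed by a bandwidth matrix of order $p+1$. A direction of $x$ in which this matrix is very large is averaged over and drops out of the estimator.

\cite{moriyama} used this effect in multi-index models. If $f(y|x)$ depends on $x$ through $r$ linear forms, a non-diagonal matrix with diverging elements gives the mean squared error $O(n^{-4/(r+5)})$ for any fixed $p$. That matrix depends on the unknown indices, and the paper suggests finding it by least-squares cross-validation with large values allowed. Since the exponent does not involve $p$, one would like the cross-validated matrix to attain it with as many irrelevant variables as possible. We determine how far this is true.

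\cite{fanyim} and \cite{hrl} developed cross-validation for conditional densities. The latter proved that it smooths out independent variables, for diagonal matrices, fixed $p$ and a criterion with a weight function. \cite{connli} proved an oracle inequality for $K$-fold cross-validation over full matrices in regression with bounded data. \cite{efromovich} and \cite{nguyen} obtained dimension reduction for conditional densities by a series estimator and by a greedy choice of diagonal bandwidths. For ordinary densities, cross-validation is asymptotically optimal when the density is bounded (\citealt{stone84}), but many ties in the data drive the criterion to $-\infty$ (\citealt{silverman}; \citealt{chiu}).

Our counterexamples build on the last fact. The data have no ties, but the bandwidth matrix can create a few and put large weights on them. The table gives the results for the Gaussian kernel and the unweighted leave-one-out criterion. It assumes that $f$ and $\E Y^2$ are bounded and that $p=n^{o(1)}$. The search range is polynomial in $n$, with smallest response bandwidth $n^{-a}$. A block diagonal matrix has one block for $Y$ and one unrestricted block for $X$.

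\begin{center}
\begin{tabular}{llll}
\hline
law of $X$ & matrices & asymptotically optimal & error diverges (if $a>1$)\\ \hline
$N(0,I_p)$ & full & $p=o((\log n)^{2/3})$ & $p/(\log n)^{2/3}\to\infty$\\
$N(0,I_p)$ & block diagonal & $p=o(\log n)$ & $p/\log n\to\infty$\\
power tails & full & --- & $p=1$\\ \hline
\end{tabular}
\end{center}

The last column holds for every admissible $f$, even if all variables are irrelevant. In the second row a higher floor for the bandwidth does not restore the rate. If $Y$ is independent of $X$ and has a smooth density, then for $1/5<a\le1$ the loss is at least $n^{a-1-o(1)}$ instead of $n^{-4/5}$.

Section 2 expands the criterion uniformly over bandwidth matrices. Section 3 proves optimality and the multi-index rate. Section 4 gives the matching counterexamples, Section 5 treats power tails, and Section 6 concludes.

\section{Cross-validation with large bandwidth matrix}

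\subsection{The estimator and the criterion}

The observations are i.i.d., and $p$ and their law may depend on $n$. Put $L:=\log n$. We write w.h.p.\ for ``with probability tending to one'', $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L_2(\R)$ and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line. Throughout we assume, for a constant $C_0$, that
\begin{equation}\tag{A}
f(y|x)\le C_0,\qquad \E Y^2\le C_0,\qquad p=n^{o(1)},\qquad \max_i|X_i|\le n^{C_0}\ \text{ w.h.p.}
\end{equation}
The last condition holds, with $C_0$ large enough, for every design used below.

Let $\phi_h$ be the $N(0,h^2)$ density and $K_M(x):=\exp(-x'Mx/2)$. With the Gaussian kernel and
\[
H=\begin{pmatrix}h&\beta'\Omega\\0&\Omega\end{pmatrix},\qquad M:=(\Omega\Omega')^{-1},
\]
the estimator of \citet[Section 2.3]{moriyama} is
\[
\wf_H(y|x)=\frac{\sum_jK_M(x-X_j)\,\phi_h\bigl(y-Y_j-\beta'(x-X_j)\bigr)}{\sum_jK_M(x-X_j)}.
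\]
Every positive definite kernel covariance $HH'$ has this form. We identify $H$ with $(h,\beta,M)$ and allow a singular $M$, which means an infinite bandwidth. Fix $0<a_0<1/5<a$. The full and the block diagonal classes are
\[
\cH:=\{n^{-a}\le h\le n^{-a_0},\ |\beta|\le n,\ 0\preceq M\preceq nI\},\qquad \cH_0:=\cH\cap\{\beta=0\}.
\]

Let $f_i:=f(\cdot|X_i)$, and let $\wf_i$ be $\wf_H(\cdot|X_i)$ computed without the $i$th observation. The criterion and the loss are
\[
\CV(H):=\frac1n\sum_i\bigl\{\|\wf_i\|^2-2\wf_i(Y_i)\bigr\},\qquad
\ell(H):=\frac1n\sum_i\|\wf_i-f_i\|^2 .
\]
For a fixed $H$, $\E\ell(H)$ is the mean integrated squared error at sample size $n-1$. We write $\widehat H=(\widehat h,\widehat\beta,\widehat M)$ for any minimizer of $\CV$ over the class under discussion.

Put $e_j:=Y_j-\beta'X_j$ and $K_{ij}:=K_M(X_i-X_j)$. The weights are $w_{ij}:=K_{ij}/\sum_{l\ne i}K_{il}$ for $j\ne i$, and $w_{ii}:=0$. Then
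\begin{equation}\label{eq:forms}
\wf_i(Y_i)=\sum_jw_{ij}\phi_h(e_i-e_j),\qquad \|\wf_i\|^2=\sum_{j,l}w_{ij}w_{il}\phi_{\sqrt2h}(e_j-e_l).
\end{equation}
With $\gamma:=1/(2\sqrt\pi)$ we have $\phi_{\sqrt2h}(0)=\gamma/h$ and $\phi_h(0)=\sqrt2\gamma/h$.

\subsection{Expansion of the criterion}

Set
\[
t_i:=\sum_jw_{ij}^2,\qquad T:=\sum_it_i\ge1,\qquad v_{jl}:=\sum_iw_{ij}w_{il},\qquad \rho:=\max_j\sum_iw_{ij}.
\]
Let $\Delta_i:=\E[\wf_i|X_1,\dots,X_n]-f_i$ be the bias, and put
\[
\Delta^2:=\sum_i\|\Delta_i\|^2,\qquad \Delta_\infty:=\max_i\sup_y|\Delta_i(y)|\le C_0,\qquad R:=\Delta^2+\gamma T/h\ge\gamma n^{a_0}.
\]
Finally let $s:=p^2L^2=n^{o(1)}$ and $\tau:=T/s^3$. We call $(i,j)$ a \emph{heavy pair} if $w_{ij}>\tau$, and we define
\[
Q:=\sum_{i\ne j}(w_{ij}-\tau)_+\phi_h(e_i-e_j),\qquad \widetilde Q:=\sum_{j\ne l}(v_{jl}-\tau)_+\phi_{\sqrt2h}(e_j-e_l).
\]
Since $(w-\tau)_+\le w^2/\tau$, we always have $0\le Q\le s^3/h$.

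\begin{lemma}\label{lem:exp}
Let $c_n:=n^{-1}\sum_i\{\|f_i\|^2-2f_i(Y_i)\}$. Then w.h.p., uniformly over $\cH$,
\begin{align}
n(\CV-c_n)&=n\ell-2Q+o(R),\label{eq:cv}\\
n\ell&=R+\widetilde Q+o(R)+O(s\rho\Delta_\infty).\label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
Condition on the design, fix $H$, and let $\E_j$ integrate out $Y_j$. We use the following consequence of \citet[Theorem 3.3]{glz} and the decoupling inequality of \cite{decoupling}. Let $u_{jl}(Y_j,Y_l)$, $j\ne l$, satisfy $\E_ju_{jl}=\E_lu_{jl}=0$, $|u_{jl}|\le\bar u$ and $\sum_{j\ne l}\max(\sup\E_ju_{jl}^2,\sup\E_lu_{jl}^2)\le\sigma^2$. Then $|\sum u_{jl}|\le C(\sigma s^{3/2}+\bar us^2)$ outside an event of probability $Ce^{-s}$. Each bound below holds outside such an event.

Let $k_{jl}$ be $\phi_h(e_j-e_l)$ or $\phi_{\sqrt2h}(e_j-e_l)$, and let $\pi_{jl}:=(1-\E_j)(1-\E_l)k_{jl}$. By (A), $|\pi_{jl}-k_{jl}|\le2C_0$, and $|\pi_{jl}|$, $\E_j\pi_{jl}^2$ and $\E_l\pi_{jl}^2$ are $O(1/h)$. Take constants $z_{jl}\ge0$ with $\sum z_{jl}^2\le T^2$. Apply the inequality to $\min(z_{jl},\tau)\pi_{jl}$ and note that $\sum(z_{jl}-\tau)_+\le T^2/\tau$. This gives
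\begin{equation}\label{eq:U}
\sum_{j\ne l}z_{jl}\pi_{jl}-\sum_{j\ne l}(z_{jl}-\tau)_+k_{jl}=O\Bigl(\frac{Ts^{3/2}}{\sqrt h}+\frac T{sh}+Ts^3\Bigr)=o(T/h).
\end{equation}
Both $z=w$ and $z=v$ are allowed, because $(v_{jl})$ is positive semidefinite with trace $T$.

With the kernel $\phi_h$,
\[
n(\CV-c_n-\ell)=-2\sum_i(1-\E_i)\Delta_i(Y_i)-2\sum_{i\ne j}w_{ij}\pi_{ij}.
\]
By Bernstein's inequality the first sum is $O(\Delta\sqrt s+s)=o(R)$. Hence \eqref{eq:U} gives \eqref{eq:cv}.

With the kernel $\phi_{\sqrt2h}$ and $\zeta_j:=\sum_iw_{ij}(\phi_h*\Delta_i)(\beta'X_i+e_j)$,
\[
n\ell=\Delta^2+2\sum_j(1-\E_j)\zeta_j+\sum_jv_{jj}\|(1-\E_j)\phi_h(\cdot-e_j)\|^2+\sum_{j\ne l}v_{jl}\pi_{jl}.
\]
The third term is $\gamma T/h+O(T)$. We have $|\zeta_j|\le\rho\Delta_\infty$ and $\E_j\zeta_j^2\le C_0(\sum_iw_{ij}\|\Delta_i\|)^2\le C_0\Delta^2v_{jj}$. So the second term is $O(\Delta\sqrt{sT}+s\rho\Delta_\infty)$, where $\Delta\sqrt{sT}=O(R\sqrt{sh})=o(R)$. This gives \eqref{eq:loss}.

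When $\max|X_i|\le n^{C_0}$, all quantities in the statement are Lipschitz on $\cH$ with constant $n^C$, whatever the responses are. A union bound over a net of $e^{O(p^2L)}=e^{o(s)}$ points completes the proof.
\end{proof}

\subsection{Ties created by the bandwidth matrix}

We say that cross-validation \emph{breaks down with exponent} $\vartheta>0$ if, for every $\delta>0$, w.h.p.
\[
\ell(\widehat H)\ge n^{\vartheta-\delta}\qquad\text{and}\qquad\inf_x\|\wf_{\widehat H}(\cdot|x)-f(\cdot|x)\|^2\ge n^{\vartheta-\delta}.
\]

\begin{lemma}\label{lem:break}
Suppose that the minimum of $\CV$ over $\cH$, or over $\cH_0$, is w.h.p.\ at most $-cn^\vartheta$, where $\vartheta>0$. Then cross-validation over that class breaks down with exponent $\vartheta$.
\end{lemma}

\begin{proof}
Since $\rho\le n$ and $|c_n|\le2C_0$, Lemma \ref{lem:exp} gives $\CV\ge-2s^3/(nh)-Cs$ on $\cH$. Thus $1/(n\widehat h)\ge n^{\vartheta-o(1)}$. Any mixture of at most $n$ translates of $\phi_h$ has squared norm at least $\gamma/(nh)$, while $\|f(\cdot|x)\|^2\le C_0$.
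\end{proof}

\begin{lemma}\label{lem:tie}
Suppose {\rm(i)} the design determines $M$, some disjoint pairs $\{i,i^*\}$ with union $S$, and a set $S_0\subset S$, and {\rm(ii)} the design and $(Y_i)_{i\in S}$ determine a vector $\beta$ with $e_i=e_{i^*}$ for every pair. Put
\[
\Gamma:=\sum_{i\in S_0}(2\sqrt2\,w_{ii^*}-1)-\sum_{i\notin S_0}\widetilde t_i,\qquad
\widetilde t_i:=\sum_{j\notin S}w_{ij}^2+\Bigl(\sum_{j\in S}w_{ij}\Bigr)^2 .
\]
Then $\CV(h,\beta,M)\le-\gamma\Gamma/(nh)+O_P(1)$ for any nonrandom $h=h_n$. For fixed $n$, almost surely on $\{\Gamma>0\}$, the criterion tends to $-\infty$ as $h\downarrow0$.
\end{lemma}

\begin{proof}
Use \eqref{eq:forms}. For $i\in S_0$ we have $\|\wf_i\|^2\le\gamma/h$ and $\wf_i(Y_i)\ge\sqrt2\gamma w_{ii^*}/h$. For $i\notin S_0$ we drop $-2\wf_i(Y_i)$. The terms of $\|\wf_i\|^2$ with $j=l$ or $j,l\in S$ sum to at most $\gamma\widetilde t_i/h$. In each remaining term, $e_j-e_l$ has a density bounded by $C_0$ given the design and $(Y_i)_{i\in S}$. So these terms have total expectation at most $C_0$ for each $i$, and they vanish almost surely as $h\downarrow0$.
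\end{proof}

\section{Case of few normal explanatory variables}

\subsection{Weights under the normal design}

In Sections 3 and 4, $X_i\sim N(0,I_p)$. For $M\succeq0$ put $B:=M(I+M)^{-1}$ and $J:=\det(I-B^2)^{-1/2}$. Let $\lambda$ be the largest eigenvalue of $M$, so that $b:=\lambda/(1+\lambda)$ is that of $B$. Gaussian integration gives
\begin{equation}\label{eq:kappa}
\kappa_M(x):=\E K_M(x-X_1)=\frac{e^{-x'Bx/2}}{\det(I+M)^{1/2}},\qquad
\frac{\kappa_{2M}(x)}{\kappa_M(x)^2}=Je^{x'B^2(I+B)^{-1}x}.
\end{equation}

In this subsection $p=o(L)$, so $s\le L^4$. If $(i,j)$ is heavy, then $T<L^{12}$ and $w_{ij}>L^{-12}$.

The sets $D\subset\R^p$ defined by two polynomial inequalities of degree at most two have shatter coefficient $n^{O(p^2)}$. The relative deviation inequalities of Vapnik and Chervonenkis (\citealt[Theorem 5.1]{bbl}) therefore show that w.h.p., for all such $D$,
\begin{equation}\label{eq:vc}
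\tfrac12n\,\mathbb P(X_1\in D)-s\le\#\{j:X_j\in D\}\le2n\,\mathbb P(X_1\in D)+s .
\end{equation}
Integrating over level sets, we get for all $x$ and $M$
\begin{equation}\label{eq:sum}
\tfrac12n\kappa_M(x)-s\le\sum_jK_M(x-X_j)\le2n\kappa_M(x)+s .
\end{equation}

\begin{lemma}\label{lem:T}
Suppose $p=o(L)$. Then w.h.p.\ every $M$ with $T\le L^{12}$ satisfies
\[
\det(I+M)\le L^{26}e^{\tr B}=n^{o(1)}\qquad\text{and}\qquad T\ge c\min(1+\lambda,L)\,e^{\|B\|_F^2/2}.
\]
\end{lemma}

\begin{proof}
First take any $M$ with $J\le L^{13}$. Then $\det(I+M)=J^2\det(I+B)\le L^{26}e^{\tr B}$, and $\tr B\le p$. For $|x|^2\le3L/2$ it follows that $n\kappa_M(x)\ge n\kappa_{2M}(x)\ge n^{1/4-o(1)}$. Let $\theta$ be a leading unit eigenvector of $M$. By \eqref{eq:kappa} and \eqref{eq:sum},
\[
t_i\ge\frac{cJ}n\psi(X_i),\qquad \psi(x):=\exp\Bigl\{\frac{b^2}{1+b}(\theta'x)^2\Bigr\}1(|x|^2\le3L/2)\le n^{3/4}.
\]
Applying \eqref{eq:vc} to the level sets of $\psi$ gives $n^{-1}\sum_i\psi(X_i)\ge\frac12\E\psi(X_1)-sn^{-1/4}$. Since $\frac12-\frac{b^2}{1+b}\le1-b=\frac1{1+\lambda}$,
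\[
\E\psi(X_1)\ge\mathbb P(\chi^2_{p-1}\le L/2)\int_{|u|\le\sqrt L}\frac{e^{-u^2/(1+\lambda)}}{\sqrt{2\pi}}\,du\ge c\min(1+\lambda,L)^{1/2}.
\]
Thus $T\ge cJ\min(1+\lambda,L)^{1/2}$. Also $J\ge(1-b^2)^{-1/2}e^{(\|B\|_F^2-1)/2}\ge c(1+\lambda)^{1/2}e^{\|B\|_F^2/2}$. This proves both bounds when $J\le L^{13}$.

Now let $J(M)>L^{13}$, and choose $u\in(0,1)$ with $J(uM)=L^{13}$. The function $Z_i(u):=\sum_{j\ne i}K_{ij}^u$ is log-convex, so $t_i(uM)=Z_i(2u)/Z_i(u)^2$ is nondecreasing in $u$. Hence $T(M)\ge T(uM)\ge cL^{13}>L^{12}$, and this case is excluded.
\end{proof}

Next we show that heavy pairs occur only among the extreme observations.

\begin{lemma}\label{lem:extreme}
Suppose $p=o(L)$. Fix $\eta\in(0,1)$ and let $\mathcal E:=\{i:|X_i|^2>2(1-\eta)L\}$. Then w.h.p.\ $\#\mathcal E\le n^{2\eta}$ and, for every $M$, both members of every heavy pair lie in $\mathcal E$.
\end{lemma}

\begin{proof}
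Chernoff's bound gives $\E\#\mathcal E\le n(\eta/2)^{-p/2}e^{-(1-\eta/2)(1-\eta)L}\le n^{3\eta/2+o(1)}$, which proves the first claim. Let $(i,j)$ be heavy, and suppose that $z\in\{X_i,X_j\}$ has $|z|^2\le2(1-\eta)L$. Consider
\[
D:=\{u:(u-z)'(I+M)(u-z)\le p,\ (u-z)'M(X_i-z)\ge0\}.
\]
By Lemma \ref{lem:T} its volume is at least $2^{p-1}\det(I+M)^{-1/2}\ge n^{-o(1)}$. The normal density on $D$ is at least $(2\pi)^{-p/2}e^{-(|z|+\sqrt p)^2/2}\ge n^{-1+\eta-o(1)}$. By \eqref{eq:vc}, $D$ contains at least $n^{\eta-o(1)}$ observations. Every $u\in D$ satisfies $K_M(X_i-u)\ge e^{-p/2}K_M(X_i-z)\ge e^{-p/2}K_{ij}$. So $w_{ij}\le n^{-\eta+o(1)}$, a contradiction.
\end{proof}

The following bound limits how many observations one matrix can make extreme. We need the exact constant in its first term and the absence of a logarithm in its second.

\begin{lemma}\label{lem:gauss}
Suppose $p=o(L)$. Then w.h.p., for every $M$ and every set $S$ of $k\le p$ indices,
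\[
\sum_{i\in S}X_i'BX_i\le2kL\max(b,\tfrac12)+32p\tr B+Cp(1+\|B\|_F^2)\log L .
\]
\end{lemma}

\begin{proof}
Fix $S$ and an orthogonal projection $P$ of rank $q\ge1$. Let $G$ be the $k\times p$ matrix with rows $X_i'$, $i\in S$. Let $\mathcal K_P$ be the set of $k\times p$ matrices $G_0$ with $G_0P=0$ and $\|G_0\|_{\rm op}\le4\sqrt p$. In the Frobenius distance,
\[
\dist(G,\mathcal K_P)^2=\|GP\|_F^2+\dist(G(I-P),\mathcal K_P)^2 .
\]
The two terms are independent, and the first is $\chi^2_{kq}$. Since $\E\|G\|_{\rm op}\le2\sqrt p$ (\citealt{ds}), the matrix $G(I-P)$ lies in $\mathcal K_P$ with probability at least $1/2$. By Gaussian isoperimetry the second term exceeds $t$ with probability at most $e^{-t/2}$. So the sum is stochastically dominated by $\chi^2_{kq+2}$, and it exceeds $t$ with probability at most $L^{(kq+2)/2}e^{-(1-1/L)t/2}$.

Take $t=2kL+C_1pq\log L$. The probability is then at most $n^{-k}e^kL^{(3/2-C_1/4)pq}$. The projections of rank $q$ have an $L^{-2}$-net in operator norm with $(CL^2)^{pq}$ elements. Moving from a net point to a nearby $P$ increases the distance by at most $4p/L^2$, as one sees on replacing $G_0$ by $G_0(I-P)$. For large $C_1$, a union bound over $k$, $S$, $q$ and the net shows that w.h.p.
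\[
\dist(G,\mathcal K_P)^2\le2kL+Cpq\log L\qquad\text{for all $S$ and $P$.}
\]

Given $B$, let $P$ project onto the eigenvectors with eigenvalue above $1/4$, or onto one eigenvector if there are none. Then $q\le1+16\|B\|_F^2$. Write $G=G_0+G_1$ with $G_0$ the nearest point of $\mathcal K_P$. We obtain
\begin{align*}
\|GB^{1/2}\|_F^2&=\|G_1PB^{1/2}\|_F^2+\|(G_0+G_1)(I-P)B^{1/2}\|_F^2\\
&\le b\|G_1P\|_F^2+\tfrac12\|G_1(I-P)\|_F^2+32p\tr B\le\max(b,\tfrac12)\|G_1\|_F^2+32p\tr B. \qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:count}
Suppose $p=o(L^{2/3})$. Let $N$ be the number of $i$ for which some $(i,j)$ is heavy. Then w.h.p.\ $\min(N,p)=o(T)$ uniformly in $M$.
\end{lemma}

\begin{proof}
The claim is trivial if $T\ge L^{2/3}$. Otherwise Lemma \ref{lem:T} forces $1+\lambda<L$ and $T\ge c(1+\lambda)e^{\|B\|_F^2/2}$. If $(i,j)$ is heavy, then $\sum_{l\ne i}K_{il}<L^{12}$, so $n\kappa_M(X_i)\le3L^{12}$ by \eqref{eq:sum}. By \eqref{eq:kappa} and Lemma \ref{lem:T} this implies
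\[
X_i'BX_i\ge2L-\tr B-C\log L .
\]
Apply Lemma \ref{lem:gauss} to $k=\min(N,p)$ such indices. Use $2\{1-\max(b,\frac12)\}\ge1/(1+\lambda)$ and $\tr B\le\sqrt p\,\|B\|_F$ to get
\[
\frac{kL}{1+\lambda}\le33p^{3/2}\|B\|_F+Cp(1+\|B\|_F^2)\log L\le C(p^{3/2}+p\log L)e^{\|B\|_F^2/2}.
\]
Hence $k\le CT(p^{3/2}+p\log L)/L=o(T)$.
\end{proof}

\subsection{Asymptotic optimality}

\begin{theorem}\label{thm:opt}
Suppose {\rm(A)} and $X_i\sim N(0,I_p)$. Suppose also that either {\rm(i)} $\mathcal G=\cH$ and $p=o((\log n)^{2/3})$, or {\rm(ii)} $\mathcal G=\cH_0$ and $p=o(\log n)$. Then the minimizer $\widehat H$ of $\CV$ over $\mathcal G$ satisfies
\[
\ell(\widehat H)\Big/\min_{H\in\mathcal G}\ell(H)\overset{p}{\to}1 .
\]
\end{theorem}

\begin{proof}
We first bound $\rho$ by the cone argument of \cite{stone77}. Fix $j$ and put $z_i:=M^{1/2}(X_i-X_j)$ for $i\ne j$. Distribute these vectors among $5^p$ cones of angular diameter at most $\pi/3$. Within a cone, $|z_l|\le|z_i|$ implies $|z_i-z_l|\le|z_i|$, that is, $K_{il}\ge K_{ij}$. So the $k$th shortest vector of a cone has $w_{ij}\le1/k$, and $\rho\le5^p(1+L)=n^{o(1)}$. By \eqref{eq:loss}, $n\ell\ge(1-o(1))R$ uniformly.

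It now suffices to show that $Q=o(T/h)$ uniformly on $\mathcal G$. Indeed \eqref{eq:cv} then gives $\CV-c_n=(1+o(1))\ell$ uniformly, and $c_n$ does not depend on $H$.

Let $\delta:=n^{-a_0/2}$, and call a pair \emph{close} if $|e_i-e_j|\le\delta$. The other pairs contribute at most $n\phi_h(\delta)=o(1/h)$ to $Q$. By Lemma \ref{lem:extreme} with $\eta=a_0/20$, only close pairs in $\mathcal E$ remain. Condition on the design. In case (ii), such a pair exists with probability at most $2C_0n^{4\eta}\delta\to0$.

In case (i), fix $2p$ disjoint pairs in $\mathcal E$. Among their differences $X_i-X_j$, choose $p$ with the largest absolute determinant. By Cramer's rule each of the other $p$ is a combination of these with coefficients in $[-1,1]$. Suppose that some $\beta$ makes all $2p$ pairs close. Then each of the other $p$ differences $Y_i-Y_j$ is within $(p+1)\delta$ of the same combination of the chosen response differences. The $2p$ response differences are independent with densities at most $C_0$. So the probability that this happens for some choice of pairs is at most
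\[
\{n^{8\eta}\cdot2C_0(p+1)\delta\}^p\to0 .
\]
If $k$ points on a line each have another of them within $\delta$, they contain at least $k/3$ disjoint pairs at distance at most $\delta$. Hence w.h.p., for every $\beta$, fewer than $6p$ indices belong to a close pair in $\mathcal E$. Each $i$ contributes at most $\phi_h(0)\le1/h$ to $Q$. So $hQ\le\min(N,6p)+o(1)=o(T)$ by Lemma \ref{lem:count}.
\end{proof}

Theorem \ref{thm:opt} needs no smoothness or structure. In a multi-index model it gives a data-driven form of the rate of \cite{moriyama}, up to a logarithm.

\begin{cor}\label{cor:rate}
Suppose {\rm(i)} {\rm(A)} holds and $X_i\sim N(0,I_p)$, {\rm(ii)} $f(y|x)=g(y,Ax)$, where $A$ has $r\ge0$ orthonormal rows and $r$, $g$ are fixed, {\rm(iii)} $g$ is twice continuously differentiable and $\sup_u\|\partial^\nu g(\cdot,u)\|<\infty$ for all partial derivatives of order at most two, and {\rm(iv)} $a_0<1/(r+5)$. Then
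\[
\min_{\cH_0}\ell=O_P\bigl(\{(\log n)^{r/2}/n\}^{4/(r+5)}\bigr).
\]
In both cases of Theorem \ref{thm:opt}, $\ell(\widehat H)$ satisfies the same bound.
\end{cor}

\begin{proof}
Take $h=(L^{r/2}/n)^{1/(r+5)}$, $\beta=0$ and $M=h^{-2}A'A$. Condition on $X_1$ and put $u=AX_1$. Then
\[
\bar f:=\frac{\E[K_{12}\,\phi_h(\cdot-Y_2)]}{\kappa_M(X_1)}=\phi_h*\E g(\cdot,U),\qquad U\sim N\Bigl(\frac u{1+h^2},\frac{h^2I_r}{1+h^2}\Bigr).
\]
Taylor's formula gives $\|\bar f-f_1\|\le Ch^2(1+|u|^2)$. For the stochastic part we use the usual bound for self-normalized importance sampling. By \eqref{eq:kappa}, $\chi:=\kappa_{2M}(X_1)/\{n\kappa_M(X_1)^2\}\le Ce^{|u|^2/2}/(nh^r)$. In
\[
\wf_1-\bar f=\sum_{j\ge2}K_{1j}\{\phi_h(\cdot-Y_j)-\bar f\}\Big/\sum_{j\ge2}K_{1j}
\]
the numerator is a centred i.i.d.\ sum. By Chebyshev's inequality the denominator falls below half its mean with probability $O(\chi)$. Also $\|\wf_1-\bar f\|^2\le4\gamma/h$ always. Therefore $\E\|\wf_1-\bar f\|^2\le C\min(1,\chi)/h$. Integrating separately over $|u|^2\le4L$ and its complement gives $\E\ell\le C\{h^4+L^{r/2}/(nh^{r+1})\}$.
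\end{proof}

\section{Case of many normal explanatory variables}

The bound on $\min\ell$ in Corollary \ref{cor:rate} does not depend on $p$. We now show that neither dimension condition of Theorem \ref{thm:opt} can be relaxed in order.

\subsection{Case of full bandwidth matrices}

\begin{theorem}\label{thm:full}
Suppose {\rm(i)} {\rm(A)} holds and $X_i\sim N(0,I_p)$, {\rm(ii)} $p/(\log n)^{2/3}\to\infty$ and {\rm(iii)} $a>1$. Then cross-validation over $\cH$ breaks down with exponent $a-1$. If the lower limit on $h$ is removed, then $\inf\CV=-\infty$ w.h.p.
\end{theorem}

\begin{proof}
\emph{Construction.} Put
\[
m:=\lfloor\min\{(p-1)/2,L\}\rfloor,\qquad \mu:=m^{-1/2},\qquad 1+\lambda:=2L/\sqrt m .
\]
Then $\lambda\to\infty$, and (ii) gives $\lambda=o(m)$ and $\log^2L=o(\sqrt m)$. Let $U_i$ be the first coordinate of $X_i$ and $Z_i$ the vector of the next $2m$. Let $S=S_0$ index the $2m$ largest $U_i$, paired in decreasing order. Let $P$ be the projection in $\R^{2m}$ onto the orthogonal complement of the $m$ differences $Z_i-Z_{i^*}$. Set
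\[
M:=\operatorname{diag}(\lambda,\mu P,0).
\]
Let $\beta$ be the shortest vector, supported on the coordinates of $Z$, with $e_i=e_{i^*}$ for all pairs. The differences form an $m\times2m$ matrix of independent $N(0,2)$ entries. Its smallest singular value exceeds one w.h.p.\ (\citealt{ds}). So $|\beta|^2\le2\sum_iY_i^2=O_P(n)$, and $(n^{-a},\beta,M)\in\cH$ w.h.p. By Lemmas \ref{lem:break} and \ref{lem:tie} it suffices to show that $\Gamma\ge m$ w.h.p.

Given all the $U_j$ and the differences, the vectors $PZ_i=PZ_{i^*}=P(Z_i+Z_{i^*})/2$ are $N(0,P/2)$ and independent across pairs. The normal tail estimate and chi-square concentration give, w.h.p.\ and uniformly over $i,j\in S$ in different pairs,
\begin{equation}\label{eq:S}
U_i=\sqrt{2L+O(\log L)},\qquad |PZ_i|^2=(\tfrac12+o(1))m,\qquad |P(Z_i-Z_j)|^2=(1+o(1))m .
\end{equation}
Condition on $S$ and on values $(X_i)_{i\in S}$ that satisfy \eqref{eq:S}. The other $X_j$ are then i.i.d.\ with the law $\nu$ of $N(0,I_p)$ restricted to $x_1<u_0:=\min_SU_i$. The density of $\nu$ is at most twice the normal density. Moreover
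\begin{equation}\label{eq:nu}
\int K_M(x-z)\,\nu(dz)\ge\kappa_M(x)/2\qquad(x_1\le u_0),
\end{equation}
because under the normal law tilted by $K_M(x-\cdot)$ the first coordinate is normal with mean $bx_1\le u_0$.

\emph{Indices in $S$.} We have $K_{ii^*}=\exp\{-O(\lambda\log^2L/L)\}\to1$. The other members of $S$ contribute at most $2me^{-(1/2+o(1))\sqrt m}$ to $\sum_{j\ne i}K_{ij}$. The expected contribution from outside $S$ is at most $2n\kappa_M(X_i)$. By \eqref{eq:kappa} and \eqref{eq:S},
\[
\log\{n\kappa_M(X_i)\}=\frac L{1+\lambda}-\frac m2\log(1+\mu)-\frac{\mu|PZ_i|^2}{2(1+\mu)}+O(\log L)=\Bigl(\frac12-\frac12-\frac14+o(1)\Bigr)\sqrt m .
\]
By Markov's inequality, $\min_{i\in S}w_{ii^*}\overset{p}{\to}1$.

\emph{Indices outside $S$.} Given $X_i=x$, the sum of $K_{ij}$ over $j\notin S\cup\{i\}$ has mean at least $2n\kappa_M(x)/5$ by \eqref{eq:nu}, and variance at most $2n\kappa_{2M}(x)$. So it falls below $n\kappa_M(x)/5$ with probability at most $50\kappa_{2M}(x)/\{n\kappa_M(x)^2\}$. Since $\widetilde t_i\le1$,
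\[
\E[\widetilde t_i|X_i=x]\le\frac{C\kappa_{2M}(x)}{n\kappa_M(x)^2}+\frac{Cm}{n^2}\sum_{j\in S}\frac{K_M(x-X_j)^2}{\kappa_M(x)^2}.
\]
Let $\xi\sim N(0,I_p)$. Let $\lambda_l$ be the eigenvalues of $M$, and let $z_l$ be the coordinates of $z$ in an eigenbasis. Gaussian integration gives
\begin{align*}
\E\frac{\kappa_{2M}(\xi)}{\kappa_M(\xi)^2}&=\prod_l\frac{(1+\lambda_l)^{3/2}}{(1+3\lambda_l)^{1/2}}\le(1+\lambda)(1+3\mu^2)^{m/2}=O(\lambda),\\
\Psi(z):=\E\frac{K_M(\xi-z)^2}{\kappa_M(\xi)^2}&=\prod_l\frac{(1+\lambda_l)^{3/2}\,e^{\omega(\lambda_l)z_l^2}}{(1+\lambda_l+2\lambda_l^2)^{1/2}},\qquad\omega(t):=\frac{t(t-1)}{1+t+2t^2}.
\end{align*}
Here $\omega(\lambda)=\frac12-\frac{3+o(1)}{4\lambda}$ and $\omega(\mu)=-(1+o(1))\mu$. The non-exponential factors have product at most $(1+\lambda)(1+\mu)^m$. For $j\in S$, \eqref{eq:S} therefore gives
\[
\log\Psi(X_j)\le L+\bigl(-\tfrac34-\tfrac12+1+o(1)\bigr)\sqrt m .
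\]
It follows that $\E\sum_{i\notin S}\widetilde t_i\le C\lambda+Cm^2e^{-(1/4+o(1))\sqrt m}=o(m)$. Thus $\Gamma=2(2\sqrt2-1)m-o_P(m)$.
\end{proof}

\begin{remark}
The proof explains the exponent $2/3$. In units of $1/(nh)$, the ties lower the criterion by an amount of order $m$. Isolating the tied pairs raises it by $O(\lambda)$, where $\lambda\asymp\log n/\sqrt m$. Large bandwidths are what make the isolation this cheap. All directions of $x$ but one have bandwidth $m^{1/4}$ or $\infty$. Together they multiply the cost by a bounded factor, yet they reduce the competing weights by $e^{-c\sqrt m}$.
\end{remark}

\subsection{Case of block diagonal bandwidth matrices}

When $\beta=0$ no tie can be created. The matrix can still isolate two observations whose responses happen to be close. For this we use a direction on which both have the same projection, as in the data piling of \cite{ahn}.

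\begin{theorem}\label{thm:block}
Suppose {\rm(A)}, $X_i\sim N(0,I_p)$ and $p/\log n\to\infty$, and let $\widehat H$ minimize $\CV$ over $\cH_0$.

{\rm(a)} If $a>1$, cross-validation breaks down with exponent $\min(a,2)-1$.

{\rm(b)} Suppose that $1/5<a\le1$ and that $Y$ is independent of $X$, with a fixed density whose second derivative is bounded and square integrable. Then $\ell(\widehat H)\ge n^{a-1-\delta}$ w.h.p.\ for every $\delta>0$, whereas $\min_{\cH_0}\ell=O_P(n^{-4/5})$.
\end{theorem}

\begin{proof}
For a pair $\{i,j\}$ let $\theta$ be the shortest vector with $\theta'X_i=\theta'X_j=2\sqrt L$, and put $M:=\theta\theta'$. W.h.p.\ the Gram matrix of $X_i,X_j$ is $p(I_2+o(1))$ uniformly over pairs, and then $|\theta|^2\le9L/p\to0$. Given such $X_i,X_j$, the variables $z_l:=\theta'X_l$, $l\ne i,j$, are i.i.d.\ $N(0,|\theta|^2)$, and $e^{z_l^2}$ has a bounded sixth moment. So outside an event of probability $O(n^{-3})$,
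\[
\max_lz_l^2\le8|\theta|^2L=o(L),\qquad \sum_le^{z_l^2}\le1.01n .
\]
W.h.p.\ these bounds hold for all pairs at once.

Now $K_{ij}=1$ and $K_{il}=K_{jl}\le n^{-2+o(1)}$, so $w_{ij},w_{ji}\to1$. For $l,k\notin\{i,j\}$ we have $K_{lk}\ge e^{-z_l^2}e^{-z_k^2}$. By the Cauchy--Schwarz inequality, $\sum_{k\ne i,j,l}e^{-z_k^2}\ge n/1.02$. Hence $t_l\le\max_kw_{lk}\le1.02e^{z_l^2}/n$. It follows that $T\le3.1$. It also follows that all off-diagonal $v_{kl}$ are at most $n^{-1+o(1)}<\tau$, so $\widetilde Q=0$.

Let $h=n^{-a'}$, where $a'=a$ if $a<2$, and $a'\in(1,2)$ is arbitrary otherwise. W.h.p.\ at least $n/3$ responses lie in $[-\sqrt{2C_0},\sqrt{2C_0}]$. This interval is covered by $o(n^2)$ cells of length $h/L$. By the birthday problem some pair has $|Y_i-Y_j|\le h/L$ w.h.p. For that pair, $Q\ge(2\sqrt2-o(1))\gamma/h$. Lemma \ref{lem:exp} is uniform, so at $(h,0,M)$ it gives
\begin{equation}\label{eq:block}
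n(\CV-c_n)\le2\Delta^2+(3.1-4\sqrt2+o(1))\gamma n^{a'}+O(s\rho\Delta_\infty).
\end{equation}
In (a), the first and last terms are $O(sn)=o(n^{a'})$, and Lemma \ref{lem:break} applies.

In (b), every $\Delta_i$ equals $\phi_h*f-f$ on $\cH_0$, so $\Delta^2\asymp nh^4$ and $\Delta_\infty=O(h^2)$. Since $\rho\le\sqrt{nT}$, we get $s\rho\Delta_\infty=O(s\Delta\sqrt T)=o(R)$ uniformly on $\cH_0$. As $a>1/5$, the right side of \eqref{eq:block} is at most $-\gamma n^a$. On the other hand, Lemma \ref{lem:exp} gives $n(\CV-c_n)\ge-2s^3/h$ and $n\ell\ge\gamma/(2h)$ throughout $\cH_0$. Hence $1/\widehat h\ge\gamma n^a/(2s^3)$ and $\ell(\widehat H)\ge n^{a-1-o(1)}$. Finally, $M=0$ and $h=n^{-1/5}$ give $\E\ell=O(n^{-4/5})$.
\end{proof}

\section{Case of one heavy-tailed explanatory variable}

For nonrandom matrices, \cite{moriyama} asks for at most two moments of the irrelevant variables. For the cross-validated full matrix, no finite number of moments is enough.

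\begin{theorem}\label{thm:tail}
Suppose {\rm(i)} {\rm(A)} holds and $p=1$, {\rm(ii)} $X$ has a fixed law with $\mathbb P(\pm X>t)\sim c_\pm t^{-\alpha}$ as $t\to\infty$, where $\alpha,c_+,c_->0$, and {\rm(iii)} $a>1$. Then both conclusions of Theorem \ref{thm:full} hold.
\end{theorem}

\begin{proof}
Put $x_i:=n^{-1/\alpha}X_i$ and $d_i:=x_i^2-\min_{j\ne i}(x_i-x_j)^2\le x_i^2$. Let $i_0$ maximize $d_i$, let $j_0$ be its nearest neighbour, and let $d$ be the mean of the two largest $d_i$. Take
\[
M:=\frac{2L}{dn^{2/\alpha}},\qquad \beta:=\frac{Y_{i_0}-Y_{j_0}}{X_{i_0}-X_{j_0}},\qquad S:=\{i_0,j_0\},\qquad S_0:=\{i_0\}.
\]
Then $K_{ij}=n^{-(x_i-x_j)^2/d}$.

The points $x_i$ converge in law, on $[-\infty,\infty]\setminus\{0\}$, to a Poisson process with intensity $\alpha c_\pm|x|^{-\alpha-1}$ (\citealt[Proposition 3.21]{resnick}). As $\Gamma$ depends only on the design, we may assume almost sure convergence when bounding it. The limit points accumulate only at zero, and they do so from both sides. Since the intensity has a density, almost surely every limit point has a unique nearest neighbour and the limiting $d_i$ are positive and distinct. So $d$ has a positive limit, and $x_{i_0},x_{j_0}$ have distinct nonzero limits. In particular $(n^{-a},\beta,M)\in\cH$ w.h.p. There is also a random $\epsilon>0$ such that, for large $n$,
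\[
d_{i_0}\ge(1+2\epsilon)d,\qquad d_i\le(1-2\epsilon)d\quad(i\ne i_0).
\]

For a small enough $\epsilon'>0$, every $j$ with $|x_j|\le\epsilon'$ has $K_{i_0j}/K_{i_0j_0}\le n^{-1-\epsilon}$. Only boundedly many other $j\notin S$ exist. For each of them this ratio tends to zero, because the nearest neighbour is unique. So $w_{i_0j_0}\to1$.

Call $j$ central if $|x_j|\le1/L$. W.h.p.\ all but $L^{\alpha+1}$ indices are central. For central $j$ we have $K_{ij}\ge n^{-x_i^2/d-o(1)}$, and $K_{ij}=1-o(1)$ if $i$ is central too. Hence $\max_jw_{ij}\le(1+o(1))/n$ for central $i$. For every other $i\ne i_0$ we get $\max_jw_{ij}\le n^{d_i/d-1+o(1)}\le n^{-\epsilon}$. Since $\widetilde t_i\le\max_jw_{ij}+4\max_jw_{ij}^2$, this gives $\sum_{i\ne i_0}\widetilde t_i\le1+o_P(1)$. Thus $\Gamma\ge2\sqrt2-2-o_P(1)$, and Lemmas \ref{lem:break} and \ref{lem:tie} finish the proof.
\end{proof}

\begin{remark}
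If $Y$ is independent of $X$, the matrix in this proof has $h\to0$, $\Omega\to\infty$ and off-diagonal element $\beta\Omega=O_P(L^{-1/2})$. It thus has the limiting shape $\operatorname{diag}(0,\infty)$ that is meant to remove $X$. It violates the condition of \citet[Lemma 2]{moriyama} that the off-diagonal element be $O(h)$. Our counterexamples concern selection from the data and do not contradict the results there for nonrandom matrices.
\end{remark}

\section{Conclusion}

For normal explanatory variables, unweighted leave-one-out cross-validation realizes the dimension reduction of large bandwidth matrices up to the order $(\log n)^{2/3}$ for full matrices and $\log n$ for block diagonal ones. When the search reaches $h=n^{-a}$ with $a>1$, these orders are exact. Beyond them the best matrix keeps its multi-index rate while the selected one has diverging error. Block diagonal matrices already attain that rate, so the results favour setting the block between the response and the explanatory variables to zero.

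We have not determined the constants at the two thresholds. The threshold for full matrices when $a\le1$, and the effect of a weight function in the criterion, are also left open.

\end{document}
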